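# A Short Proof of Consistency for Ranking Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main theorem behind the RANKING FOREST algorithm [1] states that a Kendall τ median of AUC-consistent scoring rules is itself AUC-consistent. We derive it from one identity and one chain of three elementary inequalities, without using any external result. Of the three distributional assumptions in the original statement, only the continuity of the law of the posterior probability is needed. The same chain gives the convergence rate produced by the original proof. We complement it with examples showing its limits and with a linear bound for unconstrained medians.

**Index Terms**—Bipartite ranking, AUC criterion, rank aggregation, median procedure, Kendall τ, consistency.

## 1 INTRODUCTION

Ensemble methods such as RANDOM FOREST [3] combine many randomized predictors, and a basic requirement is that the combination should preserve consistency. For majority votes of classifiers, this was established in [4]. In *bipartite ranking*, where each predictor orders the input space, pairwise majority votes may produce cycles. The RANKING FOREST method, introduced in [1] and developed in [2], therefore aggregates by taking a *median* for the Kendall τ distance. Its main guarantee, Theorem 4.1 of [1], is that this operation preserves consistency for the area under the ROC curve (AUC).

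The proof in [1] shows that the median approaches an optimal rule in Kendall distance. It combines the triangle inequality with two comparison results. The first bounds AUC differences by Kendall distances. The second, which carries most of the work, is a converse. It starts from an excess risk formula of [5] and treats inverted pairs by Hölder's inequality under a noise condition. It treats tied pairs separately, assuming that the posterior probability stays away from 0 and 1, and merges the two estimates by concavity. A similar argument through the distance from the median to the optimum appears in [6], for predicting permutations. We know of no shorter proof of the theorem in the literature.

Here we compare the median directly with the rules being aggregated, and we encode each rule by the sign, in $\{-1,0,1\}$, that it assigns to a random pair. The AUC is affine in this sign and the Kendall distance is an $L^1$ distance between signs, so ties need no separate treatment. A pointwise truncation then finishes the proof. Hölder's inequality, the estimate for ties, the concavity step and the triangle inequality all disappear, as do the noise condition and the restriction on the range of the posterior.

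The ingredients are classical. Encoding rankings by signs goes back to Kemeny [7]. The identity we prove is a version, allowing ties, of the formula in Example 1 of [5]. Truncating at a margin level is standard in classification, see [8] for instance. The idea of testing the median against an optimal rule is taken from [1].

Section 2 fixes the notation, and Section 3 states the theorem. Section 4 contains complements on which the theorem does not depend, and Section 5 concludes. Proofs are in the Appendix, where Section A.1 is the entire proof of the theorem.

## 2 BACKGROUND AND PRELIMINARIES

This section contains only definitions. They are those of [1], written in terms of signs.

### 2.1 Bipartite Ranking

Let $(X,Y)$ and $(X',Y')$ be independent and identically distributed in $\mathcal X\times\{-1,+1\}$, with $p=\mathbb P\{Y=+1\}\in(0,1)$. Set
$$\eta(x)=\mathbb P\{Y=+1\mid X=x\},\qquad W=\eta(X)-\eta(X'),\qquad \kappa=4p(1-p).$$
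The set of *scoring functions*, that is, of measurable maps $s:\mathcal X\to\mathbb R$, is denoted by $\mathcal S$. The subset $\mathcal S^*$ consists of the strictly increasing transforms of $\eta$. With $\operatorname{sgn}0=0$, put
$$\sigma_s=\operatorname{sgn}\big(s(X)-s(X')\big).$$
The AUC is the probability that a positive instance scores above a negative one, a tie counting for one half:
$$\mathrm{AUC}(s)=\tfrac12+\tfrac12\,\mathbb E[\sigma_s\mid Y=+1,\ Y'=-1].\tag{1}$$
We write $\mathrm{AUC}^*=\sup_{s\in\mathcal S}\mathrm{AUC}(s)$ and call $R(s)=\mathrm{AUC}^*-\mathrm{AUC}(s)\in[0,1]$ the *deficit* of $s$.

### 2.2 Median Scoring Rules

The *probabilistic Kendall τ distance* between $s$ and $s'$ charges 1 to a pair that they order in opposite ways, and $1/2$ to a pair tied by exactly one of them. In other words,
$$d(s,s')=\tfrac12\,\mathbb E|\sigma_s-\sigma_{s'}|.\tag{2}$$
A *median* of $s_1,\dots,s_m\in\mathcal S$ over a class $\mathcal S_0\subset\mathcal S$ is any minimizer of $s\mapsto\sum_{j=1}^m d(s,s_j)$ on $\mathcal S_0$.

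A *randomized scoring rule* $\mathbf S_n(\cdot,Z)$ is built from a training sample $\mathcal D_n$ and a random element $Z$. It is *AUC-consistent* if its deficit, computed with $\mathcal D_n$ and $Z$ held fixed, tends to 0 in probability as $n\to\infty$. It is *strongly AUC-consistent* if this convergence is almost sure. Its *replications* are the rules $\mathbf S_n(\cdot,Z_j)$, where $Z_1,\dots,Z_m$ are independent copies of $Z$ given the data. As usual, random rules are understood to be selected so that their deficits are measurable.

## 3 CONSISTENCY OF MEDIAN SCORING RULES

Consistency follows from a deterministic inequality, which holds for every distribution of $(X,Y)$.

**Theorem 3.1** (MEDIANS PRESERVE CONSISTENCY.) *Let $m\ge1$, and let $\mathcal S_0\subset\mathcal S$ contain an element of $\mathcal S^*$.*

*(i) Let $\bar s$ be a median of $s_1,\dots,s_m\in\mathcal S$ over $\mathcal S_0$, and set $r=\frac1m\sum_j R(s_j)$. For every $t>0$,*
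$$R(\bar s)\le\Big(1+\frac1t\Big)r+\frac2\kappa\,\mathbb P\{|W|\le t\}.\tag{3}$$

*(ii) Assume that the law of $\eta(X)$ is continuous, i.e. has no atom. For each $n$, let $\bar{\mathbf S}_n$ be a median over $\mathcal S_0$ of $m$ replications of $\mathbf S_n(\cdot,Z)$. If $\mathbf S_n(\cdot,Z)$ is AUC-consistent (respectively, strongly AUC-consistent), then so is $\bar{\mathbf S}_n$.*

Part (ii) contains Theorem 4.1 of [1]. That theorem assumes in addition that $\epsilon\le\eta(X)\le1-\epsilon$ almost surely for some $\epsilon>0$, and that, for some $a\in(0,1)$ and $c<\infty$,
$$\forall x\in\mathcal X,\qquad \mathbb E\big[|\eta(X)-\eta(x)|^{-a}\big]\le c.\tag{4}$$

**Remark 1** (ON RATES.) Under (4), Markov's inequality gives $\mathbb P\{|W|\le t\}\le ct^a$. Taking $t=r^{1/(1+a)}$ in (3), or letting $t\downarrow0$ if $r=0$, yields
$$R(\bar s)\le 2\,(1+c/\kappa)\,r^{a/(1+a)}.\tag{5}$$
This is the exponent delivered by the proof in [1]. If $\eta(X)$ has a density bounded by $B$, then $\mathbb P\{|W|\le t\}\le2Bt$, so (5) also holds with $a=1$ and $c=2B$.

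**Remark 2** (ON LARGE FORESTS.) The expected average deficit of the replications equals $\mathbb E\,R(\mathbf S_n(\cdot,Z))$ whatever their number. For a consistent rule it tends to 0, because deficits are bounded. By (3), consistency in probability is thus preserved for any sequence $m=m_n$. Moreover, the right side of (3) is affine in $r$, so one may take expectations given $\mathcal D_n$. Part (ii) therefore also holds under the convention that the AUC is averaged over the randomization.

**Remark 3** (ON APPROXIMATE MEDIANS.) If $\bar s$ minimizes $\frac1m\sum_jd(\cdot,s_j)$ on $\mathcal S_0$ only up to an error $\gamma$, the same proof gives (3) with the extra term $2\gamma/\kappa$.

## 4 SOME COMPLEMENTS

The remaining assumption on $\eta(X)$ cannot simply be dropped, and the exponent $1/2$ obtained for bounded densities cannot be improved.

**Proposition 4.1** (LIMITS OF THE THEOREM.) *Let $m\ge1$.*

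*(i) The conclusion of Theorem 3.1(ii) can fail when $\eta(X)$ has atoms.*

*(ii) There are a distribution with $\eta(X)$ uniform on $[1/3,2/3]$, a class $\mathcal S_0$ containing $\eta$, and a deterministic rule with deficit $1/(9n^2)$, such that medians of its replications exist and all have deficit at least $1/(96n)$.*

The distribution in (ii) satisfies all the assumptions of [1]. Hence the comment preceding Theorem 4.1 there, that aggregation also preserves the convergence rate, must allow for a loss in the exponent when $\mathcal S_0$ is arbitrary.

This loss comes from constraining the median. The next result is a population analogue of the factor-two bounds for tournaments in [9]. Its proof uses the known decomposition of pairwise weights into bipartite ones, recalled in [10].

**Proposition 4.2** (UNCONSTRAINED MEDIANS.) *Let $\mathcal S_0$ be either $\mathcal S$ or the class of all functions constant on the cells of a given finite measurable partition of $\mathcal X$. With no assumption on $\eta$, every median $\bar s$ over $\mathcal S_0$ of $s_1,\dots,s_m\in\mathcal S_0$ satisfies*
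$$R(\bar s)\le\frac2m\sum_{j=1}^mR(s_j).$$

The second case covers the aggregation step of RANKING FOREST when it is run with the distance $d$, the partition being the common refinement of those of the trees.

## 5 CONCLUDING REMARKS

Median aggregation preserves consistency for a simple reason. A rule with a small deficit errs on few pairs, apart from those where $\eta$ is nearly tied, and these are rare when $\eta(X)$ has no atom. An optimal rule thus agrees with the ensemble on most pairs. The median agrees with it at least as well, and so has nearly the same AUC. Replacing $d$ by an empirical estimate, which is the subject of Theorem 4.2 in [1], is a separate question of uniform convergence. Any bound on the resulting error can be inserted through Remark 3.

## APPENDIX A: TECHNICAL PROOFS

We abbreviate $\sigma_j=\sigma_{s_j}$, $\bar\sigma=\sigma_{\bar s}$ and $\sigma_*=\operatorname{sgn}W$. Note that $\sigma_{s^*}=\sigma_*$ for every $s^*\in\mathcal S^*$.

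### A.1 Proof of Theorem 3.1

Given $(X,X')$, the event $\{Y=+1,Y'=-1\}$ has probability $\eta(X)(1-\eta(X'))$. So (1) reads
$$\kappa\big(\mathrm{AUC}(s)-\tfrac12\big)=2\,\mathbb E\big[\eta(X)(1-\eta(X'))\,\sigma_s\big].$$
Exchanging $X$ and $X'$ shows that the right side also equals $-2\,\mathbb E[\eta(X')(1-\eta(X))\,\sigma_s]$. Averaging the two expressions gives
$$\kappa\big(\mathrm{AUC}(s)-\tfrac12\big)=\mathbb E[W\sigma_s].\tag{6}$$
Since $W(\sigma_*-\sigma_s)=|W|\,|\sigma_s-\sigma_*|\ge0$, the elements of $\mathcal S^*$ maximize the AUC, and
$$\kappa R(s)=\mathbb E\big[|W|\,|\sigma_s-\sigma_*|\big].\tag{7}$$

*(i)* We have
$$
\begin{aligned}
\kappa\sum_j\big(R(\bar s)-R(s_j)\big)
&=\sum_j\mathbb E\big[W(\sigma_j-\bar\sigma)\big]&&\text{by (6)}\\
&\le\sum_j\mathbb E|\sigma_j-\bar\sigma|&&\text{as }|W|\le1\\
&\le\sum_j\mathbb E|\sigma_j-\sigma_*|&&\text{as $\bar s$ is a median and }\mathcal S_0\cap\mathcal S^*\ne\emptyset\\
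&\le\sum_j\Big(2\,\mathbb P\{|W|\le t\}+\frac{\kappa R(s_j)}t\Big)&&\text{by (7).}
\end{aligned}
$$
In the last line, $|\sigma_j-\sigma_*|$ is bounded by 2 where $|W|\le t$, and by $|W|\,|\sigma_j-\sigma_*|/t$ elsewhere. Dividing by $\kappa m$ gives (3).

*(ii)* As $\eta(X)$ and $\eta(X')$ are independent and atomless, $\mathbb P\{W=0\}=0$. Given $\delta>0$, we may therefore fix $t>0$ with $(2/\kappa)\,\mathbb P\{|W|\le t\}\le\delta$. By (3),
$$0\le R(\bar{\mathbf S}_n)\le\delta+\Big(1+\frac1t\Big)\frac1m\sum_{j=1}^mR\big(\mathbf S_n(\cdot,Z_j)\big).$$
Each of the $m$ summands tends to 0 in probability (respectively, almost surely). Since $\delta$ is arbitrary, so does $R(\bar{\mathbf S}_n)$. ∎

### A.2 Proof of Proposition 4.1

In both examples the rule is deterministic, so a median is an element of $\mathcal S_0$ nearest to it.

*(i)* Let $X$ be uniform on $\{1,2,3,4\}$. Listing functions by their values, take
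$$\eta=(\tfrac13,\tfrac13,\tfrac13,\tfrac23),\qquad s=(1,2,3,4),\qquad u=(1,2,3,3),$$
with $\mathcal S_0=\{\eta,u\}$ and $\mathbf S_n=s$ for all $n$. By (7), $R(s)=0$ and $R(u)>0$. But $d(s,u)=1/16$ and $d(s,\eta)=3/16$, so $u$ is the only median.

*(ii)* Let $X$ be uniform on $[0,1)$ and $\eta(x)=(1+x)/3$, so that $\kappa=1$. Take the rule $h_n(x)=\lfloor nx\rfloor$. It inverts no pair and ties $X$ with $X'$ with probability $1/n$. Given a tie, $|X-X'|$ has mean $1/(3n)$. By (2) and (7),
$$d(h_n,\eta)=\frac1{2n},\qquad R(h_n)=\frac1{9n^2}.$$

Let $u_k$ equal $k$ on $I_k=[0,1/(8k))$ and $h_k$ elsewhere, and set $\mathcal S_0=\{\eta,u_1,u_2,\dots\}$. Only pairs meeting $I_k$ are affected by this change, so $d(u_k,h_k)\le1/(4k)$. By (2), $d$ satisfies the triangle inequality, whence $d(u_k,\eta)\le3/(4k)$. For $k>3n$, it follows that
$$d(u_k,h_n)\ge\frac1{2n}-\frac3{4k}>\frac1{4n}\ge d(u_n,h_n).$$
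Also $d(\eta,h_n)>d(u_n,h_n)$. Medians therefore exist, and all of them lie in $\{u_1,\dots,u_{3n}\}$.

Finally, with probability $1/(8k)$, one of $X,X'$ lies in $I_k$ and the other in $[1/2,1)$. On this event $|W|\ge1/8$ and $|\sigma_{u_k}-\sigma_*|=2$. By (7), $R(u_k)\ge1/(32k)$, which is at least $1/(96n)$ when $k\le3n$. ∎

### A.3 Proof of Proposition 4.2

Suppose first that $\mathcal S_0=\mathcal S$. For $v\in(0,1)$, define
$$W_v=\mathbb I\{\eta(X)>v\}-\mathbb I\{\eta(X')>v\},\qquad g_v=\arctan\bar s+\pi\,\mathbb I\{\eta>v\}.$$
Then $\sigma_{g_v}=\bar\sigma$ where $W_v=0$, and $\sigma_{g_v}=\sigma_*$ where $|W_v|=1$. In the inequality $\sum_jd(\bar s,s_j)\le\sum_jd(g_v,s_j)$, the contributions of $\{W_v=0\}$ cancel, leaving
$$\sum_j\mathbb E\big[|W_v|\,|\sigma_j-\bar\sigma|\big]\le\sum_j\mathbb E\big[|W_v|\,|\sigma_j-\sigma_*|\big].$$
We integrate over $v$, using $\int_0^1|W_v|\,dv=|W|$. Together with (6) and (7), this gives
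$$\kappa\sum_j\big(R(\bar s)-R(s_j)\big)\le\sum_j\mathbb E\big[|W|\,|\sigma_j-\bar\sigma|\big]\le\kappa\sum_jR(s_j),$$
which is the claim.

For a finite partition, apply the first case with $X$ replaced by the cell containing it. The scoring functions of this new problem are the elements of $\mathcal S_0$, with unchanged AUCs and distances. Its optimal AUC is $\mathrm{AUC}^*-b$ for some $b\ge0$. Hence $R(\bar s)-b\le\frac2m\sum_j(R(s_j)-b)$, and the claim follows. ∎
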